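# On the validity of pairwise symmetry-breaking constraints for circle packing in a square

Claude

*Autonomous unpublished manuscript*

**Abstract**

The symmetry of relabelling $n$ equal circles is usually broken by inequalities such as $x_i\le x_j$. We ask which systems of inequalities $\langle u,p_j-p_i\rangle\ge0$ on the centres are *valid*, meaning that every configuration can be relabelled to satisfy them. We prove that a system with one inequality on every pair of centres is valid, in any dimension, if and only if it is valid on collinear configurations. This can be checked on triples of labels, and it extends a theorem of Gaetz and Gao from two directions to any number. If pairs may be left unconstrained, the collinear test remains correct for comparisons of $x$ and $y$ coordinates, but fails with three directions. Finally, the pairwise systems that define fundamental domains are precisely the nested sorts.

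*Keywords:* symmetry, narrowing, circle packing, fundamental domain, allowable sequence

## 1. Introduction

The problem of Packing Equal Circles in a Square (PECS) asks for the largest radius of $n$ non-overlapping equal circles in the unit square. Costa, Hansen and Liberti [1] showed that its formulation group is $C_2\times S_n$, and proposed three families of Symmetry Breaking Constraints (SBCs): weak, strong and mixed. All three compare coordinates of the centres $p_i=(x_i,y_i)$. The mixed family uses both coordinates, and its correctness is established by a permutation argument tailored to it. This suggests the following problem:

> Validity of Pairwise Constraints. Given a system of inequalities $\langle u,p_j-p_i\rangle\ge0$, where $u\neq0$ may vary from one inequality to another, can every $n$ points of $\mathbb R^d$ be labelled $p_1,\dots,p_n$ so that the system holds?

### 1.1. Existing approaches

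The optimization literature works with particular systems. Sorting one coordinate is the usual choice [1, 2], and its effect on convex relaxations is analysed in [3, 4]. General linear SBCs have been studied through fundamental domains in [5].

We know of two general sources of valid systems. The first is linear assignment. Given reference points $g_1,\dots,g_n$, a labelling that maximizes $\sum_i\langle g_i,p_i\rangle$ satisfies $\langle g_j-g_i,p_j-p_i\rangle\ge0$ for all $i,j$. This is the mechanism behind Dirichlet domains [5] and least-squares assignments [6].

The second is a theorem of Gaetz and Gao [7, Thm. 5], stated there as the surjectivity of a multiplication map in $S_n$. In our terms it says the following. Let $P,Q$ be partial orders on the labels such that each pair is comparable in exactly one of them. Then every planar configuration can be labelled so that $x$ increases weakly along $P$ and $y$ along $Q$. This is the closest earlier result. It implies Sidorenko's inequality for linear extensions [8].

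These sources are rather special. In the plane, the first yields a family with at most $2n-3$ parameters, although there are $\binom n2$ directions to choose. The second allows only two directions.

### 1.2. Contents and contributions

Sect. 2 gives the definitions and a necessary condition on triples of labels. In Sect. 3 we prove our main result: when every pair carries one inequality, this condition is sufficient (Thm. 1). In the plane, the directions may therefore be chosen according to any allowable sequence in the sense of Goodman and Pollack [9], whether or not it comes from a point set. The proof does not use [7]. It adapts the price description of optimal assignments [6] to a setting with no objective function, and ends with a topological lemma of Gale [10].

In Sect. 4 we characterize the valid systems of coordinate comparisons in the square, and show that the analogous statement is false with three directions, for instance in the cube. In Sect. 5 we determine all pairwise systems that remove the relabelling symmetry completely (Thm. 3). Our results concern the correctness of reformulations; we make no claim about running times of Branch-and-Bound.

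## 2. Pairwise systems

Let $N$ be a set of $n$ labels. A *pairwise system* $U$ is a finite set of inequalities $\langle u,p_j-p_i\rangle\ge0$ with $i\ne j\in N$ and $u\in\mathbb R^d\setminus\{0\}$. We call $u$ the *normal* of the inequality, and write $C(U)$ for the cone of solutions. The system is:

- *valid*, if every configuration has a relabelling in $C(U)$;
- *complete*, if it has exactly one inequality on each unordered pair, in which case we denote the normals by $u_{ij}=-u_{ji}$.

The cone $C(U)$ is invariant under translating and positively scaling a configuration. Hence, for $d=2$, a system is valid exactly when it retains a relabelling of every feasible solution of the PECS. In particular, it then gives a narrowing in the sense of [1]. Constraints that rely on special properties of optimal packings, or on reflections of the square, are outside our scope.

### 2.1. The triangle condition

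Let $U$ be complete. A vector $v$ is *generic* if it is orthogonal to no normal. We then write $i<_vj$ when $\langle u_{ij},v\rangle>0$. By separation, $<_v$ is a linear order for every generic $v$ if and only if

$$0\in\operatorname{conv}\{u_{ij},u_{jk},u_{ki}\}\quad\text{for all distinct } i,j,k\in N. \tag{T}$$

We write $u\sim u'$ if $u$ is a positive multiple of $u'$. A label $z$ *splits* the pair $\{i,j\}$ of other labels if $u_{zi}\not\sim u_{zj}$. In that case $u_{ij}$ has a nonzero coefficient in the convex combination given by (T), so

$$u_{ij}=\alpha u_{iz}+\beta u_{zj}\quad\text{for some }\alpha,\beta\ge0. \tag{1}$$

A *module* of $X\subseteq N$ is a subset $M\subseteq X$ no pair of which is split by a label of $X\setminus M$. It is *proper* if $2\le|M|<|X|$. For a linear subspace $W$, let $G_W[X]$ be the graph on $X$ whose edges are the pairs with $u_{ij}\notin W$. The next lemma is a form of a standard argument of Gallai [11].

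**Lemma 1.** *Under* (T), *every connected component of $G_W[X]$ is a module of $X$.*

*Proof.* If $z\in X$ is outside a component, all normals between $z$ and that component lie in $W$. By (1), $z$ splits no edge of the component. The claim follows by connectivity. □

### 2.2. Realizations

A *realization* of $X\subseteq N$ is a map $g:X\to\mathbb R^d$ with $g_j-g_i\in\mathbb R_{\ge0}u_{ij}$ for all $i\neq j$ in $X$. We say that $X$ *collapses* if $|X|\ge2$ and all its realizations are constant. Linear assignment gives no information on such a set.

For example, take three pairwise non-parallel vectors $w_1+w_2+w_3=0$ in the plane. On the labels $\{1,2,3,z\}$ put $u_{k,k+1}=u_{kz}=w_k$, with indices modulo 3. Condition (T) holds. In a realization, $g_1,g_2,g_3$ either coincide or form a nondegenerate triangle. The latter is impossible, since $g_z$ would lie on all three side lines, and the former forces $g_z=g_1$. This system collapses and has three directions, so neither source in Sect. 1.1 covers it.

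## 3. Validity of complete systems

We prove a version with multiplicities. Let $c_i$ ($i\in N$) be positive integers with sum $m$, and let $q_1,\dots,q_m\in\mathbb R^d$. An *allocation* is a map $\ell:\{1,\dots,m\}\to N$ that takes each value $i$ exactly $c_i$ times. It is *monotone* if

$$\langle u_{\ell(a)\ell(b)},\,q_b-q_a\rangle\ge0\quad\text{whenever }\ell(a)\ne\ell(b).$$

**Theorem 1.** *For a complete system $U$ in $\mathbb R^d$, the following are equivalent:*

*(a) $U$ is valid;*

*(b) every collinear configuration has a relabelling in $C(U)$;*

*(c) condition* (T) *holds;*

*(d) a monotone allocation exists for all multiplicities and all points.*

The implications (d)⇒(a)⇒(b) are immediate. If (b) holds, label $n$ distinct points on a line with generic direction $v$. Their order along the line is $<_v$, so $<_v$ is linear and (c) follows. The rest of this section proves (c)⇒(d), first in the plane. We may assume $n\ge2$.

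### 3.1. Reduction to distinct slopes

Let $d=2$. Take a generic unit vector $v$ as the first vector of an orthonormal basis, and number the labels $1,\dots,n$ according to $<_v$. After scaling, $u_{ij}=(1,\lambda_{ij})$ for $i<j$. Condition (T) says that $\lambda_{ik}$ lies weakly between $\lambda_{ij}$ and $\lambda_{jk}$ whenever $i<j<k$.

A set of pairs $i<j$ is the inversion set of a permutation exactly when it and its complement are transitive. Ordered by inclusion, inversion sets form the weak order, which is graded by cardinality [12, Ch. 3]. Thus the sets $\{(i,j):\lambda_{ij}\le t\}$, $t\in\mathbb R$, form a chain in the weak order.

Extend this chain to a maximal one, and let $\nu_{ij}$ be the step at which $(i,j)$ is added. Then $\nu_{ik}$ lies strictly between $\nu_{ij}$ and $\nu_{jk}$. For $\varepsilon>0$, the numbers $\lambda_{ij}+\varepsilon\nu_{ij}$ are ordered in the same way as the $\nu_{ij}$.

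There are finitely many allocations, and monotonicity is preserved under limits of slopes and points. We may therefore assume that:

- the slopes $\lambda_{ij}$ are distinct, and $\lambda_{ik}$ is strictly between $\lambda_{ij}$ and $\lambda_{jk}$ for $i<j<k$;
- the points $q_a=(x_a,y_a)$ satisfy $y_1<\dots<y_m$.

### 3.2. Drawing the slopes

In general there are no points in the plane whose connecting lines have the slopes $\lambda_{ij}$. We show that such points do exist if we may cut the plane into vertical strips and glue these back with a distortion. Call $\gamma:\mathbb R\to\mathbb R$ a *gluing* if it is an increasing homeomorphism equal to the identity outside a bounded interval.

**Lemma 2.** *There are integers $0=t_1<\dots<t_n=T$ and gluings $\gamma_1,\dots,\gamma_T$ such that, for all $i<j$, the sequence*

$$h_{t_i}=0,\qquad h_t=\gamma_t(h_{t-1})+\lambda_{ij}\quad(t_i<t\le t_j) \tag{2}$$

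*ends with $h_{t_j}=0$.*

*Proof.* We call a pair $e=(i,j)$ with $i<j$ a *wire*, and $h_t$ its height at time $t$.

*1. Sides.* For each real $\lambda$ there is a function $r_\lambda:N\to\mathbb R$ with

$$\operatorname{sign}(r_\lambda(j)-r_\lambda(i))=\operatorname{sign}(\lambda_{ij}-\lambda)\quad\text{for all } i<j.$$

Indeed, if $\lambda$ is not a slope, these signs define a tournament with no directed triangle, hence a linear order. If $\lambda=\lambda_{ij}$, the orders just before and after $\lambda$ differ only on $\{i,j\}$. These two labels are then consecutive, and we give them the same value.

For $e=(i,j)$ put $r_e=r_{\lambda_e}$, $\rho_e=r_e(i)=r_e(j)$ and $s_e(k)=\operatorname{sign}(\rho_e-r_e(k))$. Thus $s_e(k)=0$ exactly when $k\in\{i,j\}$. We claim that

$$\lambda_e<\lambda_f,\quad l<k,\quad s_e(l)\le0\le s_f(l)\quad\Longrightarrow\quad s_e(k)=-1\ \text{ or }\ s_f(k)=1. \tag{3}$$

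Suppose $s_e(k)\ge0$. Then $r_e(k)\le\rho_e\le r_e(l)$, so $\lambda_{lk}\le\lambda_e<\lambda_f$. Hence $r_f(k)<r_f(l)\le\rho_f$, that is, $s_f(k)=1$.

*2. Moves.* A gluing can send any finite increasing list of heights to any other of the same length. Two wires more than $2\max_e|\lambda_e|$ apart after the gluing keep their order during that step. By making all other gaps this large, we can perform any of the following moves in one step, leaving the remaining order relations unchanged.

- *Crossing.* Two neighbouring wires, of which the lower has the larger slope, are exchanged. To do so, place them closer together than the difference of their slopes.
- *Arrival.* A block of consecutive wires, with slopes decreasing from bottom to top, is brought to height $0$. To do so, place each of its wires $e$ at $-\lambda_e$.
- *Departure.* New wires start at height $0$, which no other wire occupies. With a gluing that fixes $0$, they become a consecutive block in that position, with slopes increasing from bottom to top.

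*3. Construction.* Begin with the departure of the wires $(1,j)$. After the departure from label $k$, the wires in progress are the $(i,j)$ with $i\le k<j$, and their heights are distinct. We maintain the following property:

$(*_k)$ if $e$ is below $f$ and $\lambda_e<\lambda_f$, then $s_e(l)\le0\le s_f(l)$ for some $l\le k$.

Property $(*_1)$ holds with $l=1$. Assume $(*_{k-1})$, and define a target order on the wires in progress as follows. Sort them by increasing $s_e(k)$. Keep the present order among wires with the same nonzero sign. Sort those with sign $0$, which are the wires $(i,k)$, by decreasing slope.

If $e$ is below $f$ and $\lambda_e<\lambda_f$, then $(*_{k-1})$ and (3) show that $e$ is also below $f$ in the target order. So in every pair that must be reversed, the lower wire has the larger slope. Repeatedly exchanging wrongly ordered neighbours therefore reaches the target order by crossings.

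Now perform the arrival of the wires $(i,k)$, and let $t_k$ be the time reached. If $k<n$, perform the departure of the wires $(k,j)$. Two wires with the same nonzero sign at $k$ have kept their order, and keep their witness $l$. Any other pair, with $e$ below $f$, has $s_e(k)\le0\le s_f(k)$. Hence $(*_k)$ holds. □

### 3.3. Prices

For a *price vector* $\psi\in\mathbb R^m$ and a height $h\in\mathbb R$, let $D(\psi,h)$ be the set of indices $a$ that maximize $y_ah-\psi_a$. Prices can be carried across a gluing.

**Lemma 3.** *For each gluing $\gamma$ there is a continuous map $R_\gamma:\mathbb R^m\to\mathbb R^m$ such that $R_\gamma\psi-\psi$ is bounded uniformly in $\psi$, and $D(\psi,h)\subseteq D(R_\gamma\psi,\gamma(h))$ for all $\psi,h$.*

*Proof.* Let $\varphi$ be the greatest convex function on $[y_1,y_m]$ with $\varphi(y_a)\le\psi_a$ for all $a$. It is affine on each $[y_a,y_{a+1}]$, and its slopes $\sigma_1\le\dots\le\sigma_{m-1}$ depend continuously on $\psi$. Let $\chi$ be the convex piecewise affine function with $\chi(y_1)=\varphi(y_1)$ and slopes $\gamma(\sigma_a)$ on the same intervals. Put

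$$(R_\gamma\psi)_a=\psi_a+\chi(y_a)-\varphi(y_a).$$

This map is continuous, and $R_\gamma\psi-\psi$ is bounded because $\gamma(\sigma)-\sigma$ is.

Let $a\in D(\psi,h)$. The affine function $y\mapsto\psi_a+h(y-y_a)$ is at most $\psi_b$ at each $y_b$, so it is at most $\varphi$. Hence $\varphi(y_a)=\psi_a$ and $\sigma_{a-1}\le h\le\sigma_a$, where undefined bounds are omitted. Thus $\gamma(h)$ is a subgradient of $\chi$ at $y_a$, and for all $b$

$$(R_\gamma\psi)_b\ge\chi(y_b)\ge\chi(y_a)+\gamma(h)(y_b-y_a)=(R_\gamma\psi)_a+\gamma(h)(y_b-y_a).\qquad\square$$

We use the following form of Gale's lemma [10]. Let $\Delta$ be the standard simplex in $\mathbb R^m$, with vertices $e_a$. Let $F_{k,a}\subseteq\Delta$ ($1\le k,a\le m$) be closed sets such that, for each $k$ and each nonempty $S$, the face $\operatorname{conv}\{e_a:a\in S\}$ is covered by $\bigcup_{a\in S}F_{k,a}$. Then $\bigcap_kF_{k,\pi(k)}\neq\emptyset$ for some permutation $\pi$.

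**Proposition 1.** *If* (T) *holds and the normals span a space of dimension at most two, then monotone allocations always exist.*

*Proof.* Only the projections of the points onto the span of the normals matter. We may thus take $d=2$ and make the assumptions of Sect. 3.1. Take the gluings of Lemma 2, write $x=(x_1,\dots,x_m)$, and for an initial price vector $\psi^0$ define

$$\psi^t=R_{\gamma_t}\psi^{t-1}-x\qquad(1\le t\le T).$$

Let $\lambda\in\mathbb R$, $a\in D(\psi^{t-1},h)$ and $b\in D(\psi^t,\gamma_t(h)+\lambda)$. Put $\psi'=R_{\gamma_t}\psi^{t-1}$ and $h'=\gamma_t(h)$. By Lemma 3 and the choice of $b$,

$$y_ah'-\psi'_a\ge y_bh'-\psi'_b,\qquad y_b(h'+\lambda)-\psi'_b+x_b\ge y_a(h'+\lambda)-\psi'_a+x_a.$$

Adding these gives $x_b+\lambda y_b\ge x_a+\lambda y_a$. Apply this at every step of (2), choosing any element of $D(\psi^t,h_t)$ at the intermediate times. For $i<j$ we obtain

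$$a\in D(\psi^{t_i},0),\quad b\in D(\psi^{t_j},0)\quad\Longrightarrow\quad\langle u_{ij},q_b-q_a\rangle\ge0. \tag{4}$$

It remains to choose $\psi^0$. Each $\psi^t$ is continuous in $\psi^0$, and $\|\psi^t-\psi^0\|_\infty\le B$ for a constant $B$ independent of $t$ and $\psi^0$. Fix $K>2mB$ and let $\psi^0=-K\zeta$ with $\zeta\in\Delta$. List the labels as $i_1,\dots,i_m$, with label $i$ repeated $c_i$ times, and put

$$F_{k,a}=\{\zeta\in\Delta:\ a\in D(\psi^{t_{i_k}},0)\}.$$

These sets are closed. The set $D(\psi^t,0)$ consists of the indices of smallest price. If $\zeta_a=0$ then $\psi^t_a\ge-B$, whereas some $b$ has $\zeta_b\ge1/m$ and hence $\psi^t_b\le B-K/m<-B$. So the covering hypothesis holds. Gale's lemma gives $\pi$ and a common $\zeta$, and the allocation $\ell(\pi(k))=i_k$ is monotone by (4). □

### 3.4. Higher dimensions

**Lemma 4.** *Suppose that* (T) *holds, and that $N$ collapses and has no proper module. Then the normals span a space of dimension at most two.*

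*Proof.* We first treat a minimal collapsing set, and then enlarge it.

*1. A minimal collapsing set $X$ has its normals in a subspace $W$ with $\dim W\le2$.*

A pair does not collapse, so $|X|\ge3$. The set $X$ has no proper module $M$. Otherwise, delete all but one label of $M$, take a nonconstant realization of what remains, and extend it by making it constant on $M$.

Fix $z\in X$, and let $W$ be the span of the $u_{iz}$ with $i\in X\setminus\{z\}$. Then $z$ is isolated in $G_W[X]$, so by Lemma 1 this graph has no edges. It remains to exclude $\dim W\ge3$.

Take a nonconstant realization $g$ of $X\setminus\{z\}$, and consider the rays $g_i+\mathbb R_{\ge0}u_{iz}$. By (1), any two non-parallel rays meet. Three rays with linearly independent directions meet pairwise and are not coplanar, so they have a common point.

If $\dim W\ge3$, fix three such rays, with common point $q$. Any other ray has direction independent of some two of the three. Those two meet only at $q$, so this ray also contains $q$. Setting $g_z=q$ gives a nonconstant realization of $X$, a contradiction.

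*2. Enlargement.*

Keep $W$, and let $Y\supseteq X$ be maximal such that $Y$ collapses and $G_W[Y]$ is disconnected. Let $K_1,\dots,K_r$ be the components of this graph, with $r\ge2$. A *transversal* is a set with one label from each component. Its normals lie in $W$. It also collapses, because by Lemma 1 its realizations extend to $Y$.

Suppose that some $z\notin Y$ splits a pair $\{i,j\}$ of $Y$. Then $Y\cup\{z\}$ collapses, since $\mathbb R_{\ge0}u_{iz}\cap\mathbb R_{\ge0}u_{jz}=\{0\}$. By maximality $G_W[Y\cup\{z\}]$ is connected, so each $K_t$ contains a label $i_t$ with $u_{zi_t}\notin W$.

In fact $u_{zk}\notin W$ for all $k\in Y$. Suppose instead that $k\in K_1$, say, has $u_{zk}\in W$. For $t\ge2$, the label $z$ splits $\{k,i_t\}$, and reducing (1) modulo $W$ gives $u_{ki_t}\sim u_{kz}$. Then $g_k=0$ and $g_{i_t}=u_{kz}$ define a nonconstant realization of $\{k,i_2,\dots,i_r\}$, which is impossible.

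Now take any transversal. For labels $k,l$ in it, the nonzero images of $u_{zk}$ and $u_{zl}$ modulo $W$ are positive multiples of each other. This is clear if $z$ does not split $\{k,l\}$, and follows from (1) if it does. Scale the $u_{zk}$ so that these images coincide, and put $g_k=u_{zk}$. If $z$ does not split $\{k,l\}$, then $g_k=g_l$. If it does, then $\alpha=\beta>0$ in (1), so $u_{kl}\sim g_l-g_k$.

Thus $g$ is a realization of the transversal, and is constant. It follows that $u_{zk}\sim u_{zl}$ whenever $k,l$ are in different components. As $r\ge2$, the same holds for all $k,l\in Y$, contradicting the choice of $z$.

Hence $Y$ is a module of $N$, so $Y=N$. By Lemma 1 the components of $G_W[N]$ are single labels, and all normals lie in $W$. □

*Proof of Theorem 1, (c)⇒(d).* We use induction on $n$, the case $n=1$ being trivial.

If $N$ has a proper module $M$, replace $M$ by one of its labels, with multiplicity $\sum_{i\in M}c_i$. Allocate the points by induction. Then allocate the points received by that label within $M$, again by induction.

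If $N$ has a nonconstant realization $g$, choose an allocation maximizing $\sum_a\langle g_{\ell(a)},q_a\rangle$. Exchanging two points shows that the required inequality holds whenever $g_{\ell(a)}\ne g_{\ell(b)}$. By induction, reallocate the points monotonically within each level set of $g$. This leaves every $g_{\ell(a)}$ unchanged, so the result is monotone.

In the remaining case, Lemma 4 and Prop. 1 apply. □

## 4. Incomplete systems

### 4.1. Coordinate comparisons in the square

Let $E_x,E_y$ be sets of arcs on $N$, and consider the system

$$\forall (i,j)\in E_x\quad x_i\le x_j,\qquad\qquad\forall (i,j)\in E_y\quad y_i\le y_j. \tag{5}$$

Write $E_y^{-1}$ for $E_y$ with its arcs reversed.

**Theorem 2.** *System* (5) *is valid if and only if both $E_x\cup E_y$ and $E_x\cup E_y^{-1}$ are acyclic. This can be tested in linear time. The criterion is unchanged if one may also exchange the two axes, that is, use the whole formulation group $C_2\times S_n$.*

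*Proof.* Place $n$ equally spaced points symmetrically on a diagonal of the square. Exchanging the axes preserves this set. On one diagonal a cycle of $E_x\cup E_y$ would force two points to coincide, and on the other a cycle of $E_x\cup E_y^{-1}$ would do so. This proves necessity.

Conversely, extend the two acyclic digraphs to linear orders $<_+$ and $<_-$. For $i<_+j$, put $u_{ij}=(1,0)$ if $i<_-j$, and $u_{ij}=(0,1)$ otherwise. This complete system contains (5). Each order $<_v$ is $<_+$, $<_-$ or the reverse of one of them. Hence (T) holds and Thm. 1 applies. □

The two orders in this proof form a sequence pair, an encoding familiar from rectangle packing [13]. Since only two directions occur, the last step can also be deduced from [7].

The mixed SBCs of [1] sort $x$ within blocks of $L$ labels, and sort $y$ among the first labels of the blocks. Their underlying graph is a tree, so they are valid by Thm. 2, as is every system (5) supported on a forest. If $n=tL$, they leave $n!/(t!\,(L!)^t)$ labellings of a generic configuration, one for each partition of the points into $t$ blocks.

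### 4.2. Three directions

Completeness cannot be dropped from Thm. 1.

**Proposition 2.** *Given three pairwise non-parallel directions in $\mathbb R^d$ and $n\ge5$, there is a pairwise system with normals in these directions that is valid on collinear configurations but is not valid.*

*Proof.* Choose linear forms $\xi_1,\xi_2,\xi_3$ for the three directions that are either independent or sum to zero. Let $n=5$, with labels $s,t,1,2,3$, and impose

$$\xi_k(p_s)\le\xi_k(p_k),\qquad\xi_{k+1}(p_k)\le\xi_{k+1}(p_t)\qquad(k\bmod3).$$

The underlying graph consists of three paths from $s$ to $t$. Along a line, each form is increasing, decreasing or constant, and we treat constant forms as increasing. The constraints then prescribe an orientation of the graph. A directed cycle would need one path whose two forms increase and another whose two forms decrease. Any two paths share a form, so the orientation is acyclic and a feasible labelling exists.

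Now take five points whose values $(\xi_1,\xi_2,\xi_3)$ are

$$A=(3,-1,-2),\quad B=(1,2,-3),\quad C=(-3,3,0),\quad D=(-2,0,2),\quad E=(2,-3,1).$$

Each triple sums to zero, so such points exist. In a feasible labelling $p_s$ maximizes no form and $p_t$ minimizes none. Hence $p_s\in\{B,E\}$ and $p_t\in\{A,D\}$.

If $p_t=A$, then $p_1=E$ and $p_2=B$, which leaves no point for $s$. If $p_t=D$, then $p_3=C$. In this case $p_s=B$ would force $p_2=C$ as well, and $p_s=E$ violates $\xi_3(p_s)\le\xi_3(p_3)$.

For $n>5$, require each further label to have $\xi_1$ at least as large as each of the first five, and add points with large $\xi_1$. □

## 5. Systems that remove all relabelling symmetry

A valid system is *exact* if the $n!$ relabelled copies of $C(U)$ have disjoint interiors, so that $C(U)$ is a fundamental domain. Equivalently, no configuration has two *strict* labellings, that is, labellings satisfying every inequality strictly.

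A complete system is *nested* if $n=1$, or if there are a partition $N=N_1\cup N_2$ into nonempty sets and a vector $u$ such that:

- $u_{ij}\sim u$ for all $i\in N_1$ and $j\in N_2$;
- the restrictions to $N_1$ and $N_2$ are nested.

Such a system sorts the points recursively, like a $k$-d tree [14] with arbitrary cutting directions. The strong SBCs of [1] define a nested cone. So do the mixed SBCs, once we add $y_i\le y_j$ for every $i$ in an earlier block than $j$.

Colour each pair of a complete system by the line $\mathbb Ru_{ij}$, and call a triangle *rainbow* if it has three colours. Nested systems have no rainbow triangle. We use three known results.

- **Sidorenko** [8], see also [7, Thm. 6]. If each pair of $N$ is comparable in exactly one of the partial orders $P,Q$, their numbers of linear extensions satisfy $e(P)e(Q)\ge n!$. Equality holds only if they are series-parallel, in which case their comparability graphs have no induced four-vertex path.
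- **Gallai** [11], see also [15]. An edge-coloured complete graph on at least two vertices with no rainbow triangle can be partitioned into at least two parts, so that any two parts are joined in a single colour and at most two colours occur between parts.
- **Seinsche** [16]. If a graph on at least two vertices has no induced four-vertex path, then it or its complement is disconnected.

**Theorem 3.** *A pairwise system $U$ in $\mathbb R^d$, complete or not, is exact if and only if $C(U)$ is the cone of a nested system.*

*Proof.* A nested system is satisfied by giving the labels of $N_1$ to the $|N_1|$ points with smallest $\langle u,\cdot\rangle$, and continuing recursively. In a strict labelling these choices are forced. Hence nested systems are exact.

Conversely, let $U$ be exact and put $C=C(U)$. Finitely many copies of $C$ cover the space, so $C$ has nonempty interior.

*1. We may assume that $U$ is complete.*

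Let $\tau$ be the transposition of $i$ and $j$. Some linear form $f$ is positive on the interior of $C$ and negative on the interior of $\tau C$. Then $f-f\circ\tau$ is positive on the interior of $C$, and has the form $\langle u,p_j-p_i\rangle$. So $C$ implies an inequality on every pair.

It cannot imply two on the same pair with normals $u\not\sim u'$. Otherwise, choose $v$ with $\langle u,v\rangle>0>\langle u',v\rangle$; then $n$ distinct points on a line of direction $v$ have no feasible labelling. Thus $C$ is the cone of a complete system, which satisfies (T) by Thm. 1. We prove by induction on $n$ that this system is nested, and assume $n\ge2$.

*2. If $N=N_1\cup N_2$ is a partition and $\langle u_{ij},v\rangle>0$ for all $i\in N_1$, $j\in N_2$, then both restrictions are exact.*

They are valid by Thm. 1, so each has a strictly labelled configuration. Two strict labellings for one part would give two for $N$, after translating the points of $N_2$ far along $v$.

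*3. There is no rainbow triangle.*

Call a label *extreme* if it is last in some order $<_v$. If $z$ is extreme, then $N\setminus\{z\}$ is nested by Step 2 and induction. So every extreme label belongs to every rainbow triangle.

Suppose that $Z=\{1,2,3\}$ is rainbow, and read its labels modulo 3. Each $k\in Z$ is last within $Z$ for some generic $v$. The last label of $N$ for this $v$ lies in $Z$, so it is $k$. Hence the extreme labels are exactly those of $Z$, and $Z$ is the only rainbow triangle.

Let $z\notin Z$. It is never last within $Z\cup\{z\}$, so $0\in\operatorname{conv}\{u_{1z},u_{2z},u_{3z}\}$. If two of these vectors were positive multiples of each other, the third would be opposite to them. By (1), two sides of $Z$ would then be parallel. So $z$ splits every side of $Z$.

In a triangle that is not rainbow, some vertex does not split the other two. With two colours, (1) shows that the vertex common to the two parallel sides will do. With one colour, take the first vertex in some $<_v$. Applying this to $\{k,k+1,z\}$, we find that each side of $Z$ has an endpoint $k'$ such that $u_{k'z}$ points from $k'$ along that side. The sides are pairwise non-parallel, so these three endpoints are distinct. Therefore either

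$$u_{kz}\sim u_{k,k+1}\ \text{ for all }k,\qquad\text{or}\qquad u_{kz}\sim u_{k,k-1}\ \text{ for all }k.$$

Suppose that $z$ and $z'$ were of different types. No triangle $\{k,z,z'\}$ is rainbow, so for each $k$ the pair $\{z,z'\}$ has the colour of a side of $Z$ containing $k$. No side contains all three labels, so this is impossible. After renumbering $Z$, all labels outside it are of the first type.

By (T), scale the normals so that the forms $\xi_k=\langle u_{k,k+1},\cdot\rangle$ sum to zero. The constraints involving $Z$ are

$$\xi_k(p_k)\le\xi_k(p_{k+1}),\qquad\xi_k(p_k)\le\xi_k(p_z)\quad(z\notin Z).$$

Choose points $q_k$ at which $(\xi_k,\xi_{k+1},\xi_{k+2})=(-1,-2,3)$. Place a strictly labelled configuration for $N\setminus Z$ close to the origin. Then both $p_k=q_k$ and $p_k=q_{k-1}$ give strict labellings, contradicting exactness.

*4. No colour class contains an induced four-vertex path.*

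Fix a normal $u$. We may assume that not all normals are parallel to it. Choose $v\perp u$ orthogonal to no normal of another colour. Define $i<_Pj$ by $\langle u_{ij},v\rangle>0$, and $i<_Qj$ by $u_{ij}\sim u$. By (T) these are partial orders, and each pair is comparable in exactly one of them.

For $\sigma\in S_n$ and small $\varepsilon>0$, consider the points $av+\varepsilon\sigma(a)u$ for $a=1,\dots,n$. A labelling is strict exactly when $a$ increases along $P$ and $\sigma(a)$ increases along $Q$. Summed over $\sigma$, the number of strict labellings is $e(P)e(Q)$. Exactness gives $e(P)e(Q)\le n!$, and Sidorenko's theorem proves the claim.

*5. The system is nested.*

By Step 3 there is a Gallai partition. Choose one label in each part. By Step 4 and Seinsche's theorem, the resulting two-coloured complete graph has a cut of a single colour $W=\mathbb Ru$. Hence $G_W[N]$ is disconnected.

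Take a generic $v$ with $\langle u,v\rangle>0$. Let $z$ be the first label of $<_v$, let $N_1$ be its component in $G_W[N]$, and put $N_2=N\setminus N_1$. By Lemma 1, $u_{ij}\sim u_{zj}\sim u$ for all $i\in N_1$ and $j\in N_2$. Both restrictions are exact by Step 2, and therefore nested by induction. □

## 6. Conclusion

Whether a complete system of pairwise constraints retains every packing up to relabelling can be decided on triples of labels, in any dimension. For arbitrary coordinate comparisons in the square, it is enough to test the two diagonals. Among all pairwise systems, only nested sorts define fundamental domains.

Two questions remain open. We have no validity criterion for incomplete systems with three or more directions, where Prop. 2 rules out the collinear test. Also, the proof of Thm. 1 is topological, and we do not know whether the labelling it provides can always be found in polynomial time.

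## References

[1] A. Costa, P. Hansen, L. Liberti, On the impact of symmetry-breaking constraints on spatial Branch-and-Bound for circle packing in a square, Discrete Applied Mathematics 161 (2013) 96–106.

[2] C. Hojny, L. Liberti, A computational comparison of handling distance constraints in MINLP, arXiv:2605.02305 (2026).

[3] K. Anstreicher, Semidefinite programming versus the reformulation-linearization technique for nonconvex quadratically constrained quadratic programming, Journal of Global Optimization 43 (2009) 471–484.

[4] A. Khajavirad, The circle packing problem: a theoretical comparison of various convexification techniques, arXiv:2404.03091 (2024).

[5] J. Verschae, M. Villagra, L. von Niederhäusern, On the geometry of symmetry breaking inequalities, Mathematical Programming 197 (2023) 693–719.

[6] F. Aurenhammer, F. Hoffmann, B. Aronov, Minkowski-type theorems and least-squares clustering, Algorithmica 20 (1998) 61–76.

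[7] C. Gaetz, Y. Gao, Separable elements and splittings of Weyl groups, Advances in Mathematics 374 (2020) 107389; arXiv:1911.11172.

[8] A. Sidorenko, Inequalities for the number of linear extensions, Order 8 (1991) 331–340.

[9] J. Goodman, R. Pollack, On the combinatorial classification of nondegenerate configurations in the plane, Journal of Combinatorial Theory A 29 (1980) 220–235.

[10] D. Gale, Equilibrium in a discrete exchange economy with money, International Journal of Game Theory 13 (1984) 61–64.

[11] T. Gallai, Transitiv orientierbare Graphen, Acta Mathematica Academiae Scientiarum Hungaricae 18 (1967) 25–66.

[12] A. Björner, F. Brenti, Combinatorics of Coxeter Groups, Springer, New York, 2005.

[13] H. Murata, K. Fujiyoshi, S. Nakatake, Y. Kajitani, VLSI module placement based on rectangle-packing by the sequence-pair, IEEE Transactions on Computer-Aided Design of Integrated Circuits and Systems 15 (1996) 1518–1524.

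[14] J. Bentley, Multidimensional binary search trees used for associative searching, Communications of the ACM 18 (1975) 509–517.

[15] A. Gyárfás, G. Simonyi, Edge colorings of complete graphs without tricolored triangles, Journal of Graph Theory 46 (2004) 211–216.

[16] D. Seinsche, On a property of the class of $n$-colorable graphs, Journal of Combinatorial Theory B 16 (1974) 191–193.
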